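# Existence and nonexistence results for Stampacchia type implicit variational inequalities with densely quasimonotone maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Stampacchia type implicit variational inequalities for multivalued maps of two variables. Under the convexity, semicontinuity and coercivity assumptions of the existence theorem of Lin, Yang, Ansari and Kassay, we weaken dense pseudomonotonicity to dense quasimonotonicity, and segment-density to radial density. We need one condition on the singular points of the map. It holds automatically in the setting of that theorem, and also when the coercivity set is convex and metrizable. It cannot be omitted. On a compact convex set in a locally convex space, all such problems given by continuous functions are solvable if and only if some point lies in no proper closed extremal subset. All such problems given by the duality pairing are solvable if and only if the set has a non-support point.

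*MSC:* 49J40; 47H04; 46A55

*Keywords:* Implicit variational inequalities; Dense quasimonotonicity; Radially dense sets; Extremal sets; Non-support points

## 1. Introduction and formulations

Throughout, $X$ and $Y$ are real Hausdorff topological vector spaces, $Y^*$ is the dual of $Y$, and $C\subseteq Y$ is nonempty and convex. Given multivalued maps $T:C\times C\to2^X$ and $F:X\times C\times C\to2^{\mathbb R}$, the *Stampacchia type generalized implicit variational inequality problem* is

$$\text{(SGIVIP)}\qquad\text{find }\bar u\in C\text{ with }\sup F(T(\bar u,\bar u),v,\bar u)\ge0\quad\text{for all }v\in C.$$

If $F=\{f\}$ is single-valued, it is called (SIVIP). If $f(x,v,u)=\langle x,v-u\rangle$ for a bilinear form with $\langle x,\cdot\rangle\in Y^*$ for all $x\in X$, it becomes

$$\text{(GVIP)}\qquad\text{find }\bar u\in C\text{ with }\sup_{x\in T(\bar u,\bar u)}\langle x,v-\bar u\rangle\ge0\quad\text{for all }v\in C.$$

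Chen [7] treated (GVIP) for semi-monotone maps, and Kassay and Kolumbán [12] for semi-pseudomonotone maps. For operators of one variable, Luc [16] showed that pseudomonotonicity is needed only on a segment-dense set. Lin, Yang, Ansari and Kassay [15, Theorem 3.1] combined these ideas and solved (SGIVIP) when $T$ is densely pseudomonotone in its first argument.

In one variable, the theory has moved on to quasimonotone operators. Hadjisavvas and Schaible [9] obtained solutions on sets with an inner point, that is, a non-support point. Aussel and Hadjisavvas [2] removed this restriction by using local Minty solutions and upper sign-continuity. See [3,5,6] for extensions, and [10,14] for other hypotheses imposed on dense sets. These one-variable results do not settle (SGIVIP), since $u\mapsto T(u,u)$ need be neither quasimonotone nor upper sign-continuous.

We ask whether the theorem of [15] remains true for quasimonotone maps. The answer depends on the geometry of $C$. In particular, the inner points that are dispensable in one variable turn out to be necessary in two.

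Section 2 collects the definitions. In Section 3 we prove an existence theorem for maps that are quasimonotone on a radially dense set, under a condition on their singular points. It strictly contains [15, Theorem 3.1]. In Section 4 we determine the compact convex subsets of locally convex spaces on which (SIVIP) with continuous $f$, or (GVIP), is solvable for all such maps. An unsolvable problem exists in every nonseparable Hilbert space.

## 2. Preliminaries

We write $\operatorname{co}$ for the convex hull and abbreviate upper (lower) semicontinuous to usc (lsc).

**Lemma 2.1** (Berge [4]). *Let $P$ be a topological space, let $S:P\to2^X$ be usc with nonempty compact values, and let $\varphi:X\times P\to\mathbb R$ be usc. Then $p\mapsto\max_{x\in S(p)}\varphi(x,p)$ is usc.*

**Definition 2.1.** The map $F$ *satisfies (F)* if the following hold:

- $F$ has nonempty compact values, and $F(x,u,u)=\{0\}$ for all $x,u$;
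- $F$ is usc on $X\times Q\times Q$ for every compact $Q\subseteq C$;
- each $F(x,\cdot,u)$ is $\mathbb R_+$-convex, that is, for $v,w\in C$ and $\lambda\in[0,1]$,
$$F(x,\lambda v+(1-\lambda)w,u)\subseteq\lambda F(x,v,u)+(1-\lambda)F(x,w,u)-\mathbb R_+.$$

In this case $f:=\max F$ is usc on each $X\times Q\times Q$, is convex in its second argument, and satisfies $f(x,u,u)=0$. In [15], $F$ is required in addition to be usc on all of $X\times C\times C$.

**Definition 2.2.** A set $O\subseteq C$ is *radially open* if, for all $w\in O$ and $z\in C$, we have $w+t(z-w)\in O$ for all small $t>0$. A set $C_0\subseteq C$ is *radially dense* if it meets every nonempty radially open set.

Following Luc [16], $C_0$ is *segment-dense* if every $w\in C$ is a cluster point of $[w,z]\cap C_0$ for some $z\in C_0$. Such a set is clearly radially dense. The converse fails.

**Example 2.1.** Let $C=[0,1]^2$ and $C_0=C\cap\mathbb Q^2$. From any point of a radially open set, a small horizontal move followed by a small vertical move reaches $C_0$ without leaving the set. So $C_0$ is radially dense. It is not segment-dense, because $(\sqrt2/2,\sqrt3/2)$ lies on no line through two rational points.

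**Definition 2.3.** Let $L\subseteq Y$ be convex. A set $Z\subseteq L$ is *extremal* if $a,b\in L$, $0<\lambda<1$ and $\lambda a+(1-\lambda)b\in Z$ imply $a,b\in Z$. A point $c\in L$ is

(a) a *deep point* of $L$ if $L$ is the only relatively closed extremal subset of $L$ containing $c$;

(b) a *non-support point* of $L$ if every $\xi\in Y^*$ that attains its maximum over $L$ at $c$ is constant on $L$.

Every deep point is a non-support point. A point whose minimal face is dense, that is, a point of the face relative interior [8], is deep. The following standard observation gives many examples.

**Lemma 2.2.** *A nonempty convex set $L$ has a deep point if it has a relative algebraic interior point (for instance, a centre of symmetry), or if it is compact and separable.*

**Proof.** An extremal set containing a relative algebraic interior point is all of $L$. In the second case, let $(z_n)_{n\ge1}$ be dense in $L$. The compact sets $2^{-n}z_n+(1-2^{-n})L$ with $n\le N$ all contain $\sum_{k\le N}2^{-k}z_k+2^{-N}z_1$. Hence some point $c$ lies in all of them, for every $n$. An extremal set containing $c$ contains every $z_n$. $\square$

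## 3. Existence of solutions of (SGIVIP)

Let $F$ satisfy (F), let $T$ have nonempty compact values, and let $C_0\subseteq C$. Put

$$h(a,w;v,u)=\sup F(T(a,w),v,u)=\max_{x\in T(a,w)}f(x,v,u),$$

$$g(u,v)=h(u,u;v,u),\qquad m(u,v)=h(v,u;v,u).$$

Thus $u$ solves (SGIVIP) exactly when $g(u,\cdot)\ge0$ on $C$.

**Definition 3.1.** The map $T$ is *densely pseudomonotone in the first argument with respect to $F$* [15] if, for all $u\in C$ and $v\in C_0$,

$$g(u,v)\ge0\quad\text{implies}\quad m(u,v)\ge0.\tag{3.1}$$

It is *densely quasimonotone in the first argument with respect to $F$* if, for all $u\in C$ and $v\in C_0$,

$$g(u,v)>0\quad\text{implies}\quad m(u,v)\ge0.\tag{3.2}$$

**Definition 3.2.** A point $u\in C$ is *regular* if at least one of the following holds, and *singular* otherwise.

(R1) The implication (3.1) holds at $u$ for all $v\in C_0$.

(R2) The map $T(\cdot,u)$ is densely quasimonotone: for $y\in C$ and $v\in C_0$, $h(y,u;v,y)>0$ implies $h(v,u;v,y)\ge0$.

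(R3) For each $z\in C$, if $g(u+t(z-u),z)\ge0$ for all small $t>0$, then $g(u,z)\ge0$.

Condition (R3) is a form of upper sign-continuity; compare [2,5]. We can now state the main theorem.

**Theorem 3.1.** *Let $C_0$ be radially dense in $C$, let $F$ satisfy (F), and let $T:C\times C\to2^X$ have nonempty compact values. Suppose that:*

(i) *$T$ is densely quasimonotone in the first argument with respect to $F$.*

(ii) *$T(v,\cdot)$ is usc for each $v\in C_0$, and $T(\cdot,u)$ is usc on the line segments of $C$ for each $u\in C$.*

(iii) *There are a nonempty compact set $K\subseteq C$ and a point $\tilde u\in C$ such that $g(u,\tilde u)<0$ for all $u\in C\setminus K$.*

(iv) *The singular points in $K$ lie in a nonempty convex set $L\subseteq C$ for which one of the following holds:*

- (A) *$L$ is compact and metrizable;*
- (B) *$L$ has a deep point, $F$ is usc on $X\times C\times C$, and either $C_0=C$ or every $f(x,\cdot,u)$ is continuous on line segments;*
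- (C) *$L$ has a non-support point, and the problem is of the form (GVIP).*

*Then (SGIVIP) has a solution.*

**Proof.** By (F), (ii) and Lemma 2.1, we have the following three properties.

(P1) The function $h(a,w;\cdot,u)$ is convex, vanishes at $u$, and is usc on compact subsets of $C$. In case (B) it is usc on $C$.

(P2) For $v\in C_0$, the function $m(\cdot,v)$ is usc on compact subsets of $C$.

(P3) If $w$ is fixed and $a_t,v_t,u_t\in C$ depend affinely on $t\in[0,1]$, then $t\mapsto h(a_t,w;v_t,u_t)$ is usc.

Suppose that there is no solution. We reach a contradiction in six parts.

(a) Define

$$D(u)=\{v\in C_0:m(u,v)<0\},\qquad M(u)=\operatorname{co}D(u),\qquad W=\{u\in C:u\in M(u)\}.$$

By (i) and convexity,

$$g(u,v)\le0\quad\text{for all }v\in M(u).\tag{3.3}$$

By (P2), the set $\{y\in Q:v\in M(y)\}$ is open in $Q$ for every $v\in C$ and every compact $Q\subseteq C$. In particular, if $u\in W$ and $v\in M(u)$, then $M(u+t(v-u))$ contains both $u$ and $v$ for small $t>0$. Hence

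$$u\in W,\ v\in M(u)\quad\Longrightarrow\quad u+t(v-u)\in W\ \text{ for all small }t>0.\tag{3.4}$$

(b) For $c\in C$, let $C_c=\{\lambda c+(1-\lambda)z:z\in C,\ 0<\lambda\le1\}$. This set is radially open. We claim that *for all $u,c\in C$ there is $v\in D(u)\cap C_c$ with $g(u,v)<0$.*

By (P1) and (P3), the set

$$O=\{w\in C:g(u,w)<0,\ m(u,w)<0\}$$

is radially open. Since $u$ is not a solution, there is $z$ with $g(u,z)<0$. Put $z_t=u+t(z-u)$. For small $t>0$, (P3) gives $h(z_t,u;z,u)<0$. By (P1),

$$m(u,z_t)\le t\,h(z_t,u;z,u)<0,\qquad g(u,z_t)\le t\,g(u,z)<0.$$

So $O\ne\emptyset$. Moving slightly from a point of $O$ towards $c$ shows that $O\cap C_c\ne\emptyset$. This radially open set meets $C_0$, which proves the claim.

(c) We show that $W\ne\emptyset$. By (b) and (P2), there are $v_1,\dots,v_n\in C_0$ such that every $u\in K$ satisfies $m(u,v_i)<0$ for some $i$. Let $v_0=\tilde u$ and $P=\operatorname{co}\{v_0,\dots,v_n\}$. The sets

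$$U_0=P\setminus K,\qquad U_i=\{u\in P:m(u,v_i)<0\}\quad(1\le i\le n)$$

form an open cover of $P$. Let $(\beta_i)$ be a subordinate partition of unity. Brouwer's theorem gives $u\in P$ with $u=\sum_i\beta_i(u)v_i$.

If $i\ge1$ and $\beta_i(u)>0$, then $v_i\in D(u)$, and so $g(u,v_i)\le0$. If $\beta_0(u)>0$, then (iii) and convexity would give $g(u,u)<0$. Therefore $\beta_0(u)=0$ and $u\in W$.

(d) We show that $W\subseteq L$. Let $u\in W$ and $z\in C$, and put $u_t=u+t(z-u)$. For small $t>0$ we have $u\in M(u_t)$, so $g(u_t,u)\le0$. Since

$$0=g(u_t,u_t)\le(1-t)g(u_t,u)+t\,g(u_t,z),$$

it follows that $g(u_t,z)\ge0$ for small $t>0$. Taking $z=\tilde u$ gives $u_t\in K$ for small $t>0$, and hence $u\in K$. It also follows that (R3) fails at $u$, for otherwise $u$ would be a solution.

Write $u=\sum_i\lambda_iv_i$ as a convex combination of points of $D(u)$. Condition (R1) would give $g(u,v_i)<0$ for all $i$, and so $g(u,u)<0$. Thus (R1) fails.

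Suppose that (R2) holds. By (P3), $h(v_i,u;v_i,u_t)<0$ for all $i$ and small $t>0$. Then (R2) gives $h(u_t,u;v_i,u_t)\le0$, and convexity gives $h(u_t,u;u,u_t)\le0$. Since $h(u_t,u;u_t,u_t)=0$, convexity also yields $h(u_t,u;z,u_t)\ge0$. Letting $t\downarrow0$ and using (P3), we get $g(u,z)\ge0$. As $z$ was arbitrary, $u$ is a solution, a contradiction.

So $u$ is a singular point in $K$, and $u\in L$.

(e) Assume (A), and fix a metric on $L$. Let $(B_n)_{n\ge0}$ list the members of a countable base of $L$, each infinitely often. We construct points $u_n\in W$ and decreasing closed neighbourhoods $N_n$ of $u_n$ in $L$ such that

$$\operatorname{diam}N_n\le2^{-n},\qquad u_n\in M(y)\ \text{ for all }y\in N_n.$$

Start with any $u_0\in W$ and a sufficiently small $N_0$. Given $u_n$ and $N_n$, choose $v_n\in M(u_n)\cap B_n$ if this set is nonempty, and put $v_n=u_n$ otherwise. The set

$$V_n=\{y\in\operatorname{int}_LN_n:v_n\in M(y)\}$$

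is open in $L$ and contains $u_n$. Choose $t_n\in(0,2^{-n-1})$ such that

$$u_{n+1}=(1-t_n)u_n+t_nv_n\in V_n,$$

and choose a closed neighbourhood $N_{n+1}\subseteq V_n$ of $u_{n+1}$ of diameter at most $2^{-n-1}$. For $y\in N_{n+1}$, the set $M(y)$ contains $u_n$ and $v_n$, and therefore $u_{n+1}$. This completes the construction.

The sequence $(u_n)$ converges to a point $\bar u\in\bigcap_nN_n$. All $u_n$ and $v_n$ belong to $M(\bar u)$, so

$$g(\bar u,u_n)\le0,\qquad g(\bar u,v_n)\le0\qquad(n\ge0).\tag{3.5}$$

By (b), there is $v\in M(\bar u)$ with $g(\bar u,v)<0$. By (a), $v\in M(u_j)$ for some $j$. By (3.4), $v'=u_j+t(v-u_j)\in W\subseteq L$ for some $t\in(0,1)$. Moreover, $v'\in M(\bar u)$ and $g(\bar u,v')<0$.

Take a member $B$ of the base that contains $v'$ and on which $g(\bar u,\cdot)<0$. Since $v'\in M(u_n)$ for all large $n$, there is $n$ with $B_n=B$ and $M(u_n)\cap B_n\ne\emptyset$. For this $n$ we have $g(\bar u,v_n)<0$, and hence $\eta:=-g(\bar u,u_{n+1})>0$.

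Put $\pi_k=\prod_{i\ge k}(1-t_i)$. Then $\pi_0>0$ and $\pi_k\to1$. By (3.5) and convexity,

$$g(\bar u,u_k)\le-\eta\pi_0\qquad(k>n).$$

Every $u_l$ with $l>k$ lies in the compact set $\pi_ku_k+(1-\pi_k)L$, and therefore so does $\bar u$. Consequently, for $k>n$,

$$0=g(\bar u,\bar u)\le-\eta\pi_0\pi_k+(1-\pi_k)\max_{z\in L}g(\bar u,z).$$

Letting $k\to\infty$ gives a contradiction.

(f) Assume (B) or (C), and let $c$ be the deep point or non-support point of $L$. By (b), (c) and (3.4), there is $y\in W\cap C_c$. Applying (b) and (3.4) at $y$, we find

$$v'\in W\subseteq L\quad\text{with}\quad g(y,v')<0.\tag{3.6}$$

For every $w\in C$, the inequality $m(y,w)<0$ implies $g(y,w)\le0$. If $C_0=C$, this is (i). Otherwise $g(y,\cdot)$ is lsc on segments, being a supremum of functions that are continuous on segments. The set $\{w:g(y,w)>0,\ m(y,w)<0\}$ is then radially open. It misses $C_0$ by (i), so it is empty.

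Write $y=\sum_i\lambda_iv_i$ as a convex combination of points of $D(y)$, and let $z\in C$. For small $t>0$, (P3) gives $m(y,v_i+t(z-v_i))<0$ for all $i$. Thus $g(y,v_i+t(z-v_i))\le0$. Averaging, we obtain

$$g(y,y+t(z-y))\le0\quad\text{for all small }t>0.\tag{3.7}$$

In case (B), consider

$$Z=\{z\in C:g(y,y+t(z-y))\ge0\text{ for all }t\in[0,1]\}.$$

This set is closed in $C$, contains $y$, and does not contain $v'$. If $a\in C\setminus Z$, convexity gives $g(y,y+t(a-y))<0$ for all small $t>0$. Together with (3.7), this shows that $\lambda a+(1-\lambda)b\notin Z$ for all $b\in C$ and $0<\lambda<1$. Hence $Z$ is extremal in $C$. Since $y\in Z\cap C_c$, we get $c\in Z$. Thus $Z\cap L$ is a proper, relatively closed, extremal subset of $L$ containing $c$, a contradiction.

In case (C), take $x\in T(y,y)$. By (3.7), $\langle x,\cdot\rangle$ attains its maximum over $C$ at $y$. Since $y\in C_c$, it also attains this maximum at $c$, so it is constant on $L$. But $y,v'\in L$, and (3.6) gives $\langle x,v'-y\rangle<0$. This contradiction completes the proof. $\square$

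**Remark 3.1.** The treatment of regular points in part (d) adapts the local Minty argument of [2]. Part (f) develops the use of inner points in [9,16]. The infinite convex combination in part (e) is in the spirit of Michael's construction of inside points [17]. We do not claim to recover the one-variable theorems of [2,5] in full, since their continuity and coercivity assumptions differ from ours.

**Corollary 3.1.** *Let all hypotheses of Theorem 3.1 other than (iv) hold. Then (SGIVIP) has a solution in each of the following cases:*

(a) *$T$ is densely pseudomonotone in the first argument with respect to $F$;*

(b) *$T(\cdot,u)$ is densely quasimonotone for every $u\in C$, in the sense of (R2);*

(c) *$u\mapsto T(u,u)$ is usc on line segments;*

(d) *$K$ is convex and metrizable.*

**Proof.** In cases (a), (b) and (c), every point satisfies (R1), (R2) and (R3), respectively; for (c) use Lemma 2.1. Thus (A) holds with $L$ a singleton. In case (d), take $L=K$. $\square$

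**Remark 3.2.** Case (a), with $C_0$ segment-dense and $F$ usc, is [15, Theorem 3.1]. Cases (a)–(c) impose no geometric restriction on $C$.

The next result extends [15, Corollary 3.3].

**Corollary 3.2.** *Let $X$ be a Banach space, let $Y=X^*$ carry the weak$^*$ topology, and let $F(x,v,u)=\{\langle x,v-u\rangle\}$. Let $C_0$ be radially dense in $C$, and let $T$ have nonempty norm compact values and satisfy (i)–(iii). Suppose that one of the following holds:*

(a) *$X$ is separable and $C$ is weak$^*$ closed;*

(b) *$C$ has a non-support point;*

(c) *$T(\cdot,u)$ is densely quasimonotone for every $u\in C$.*

*Then (GVIP) has a solution $\bar u$. If $T(\bar u,\bar u)$ is convex, then some $\bar x\in T(\bar u,\bar u)$ satisfies $\langle\bar x,v-\bar u\rangle\ge0$ for all $v\in C$.*

**Proof.** Weak$^*$ compact sets are bounded, so (F) holds. In case (a), use (A) with $L$ the intersection of $C$ and a closed ball containing $K$. In case (b), use (C) with $L=C$. Case (c) follows from Corollary 3.1(b).

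The function $\langle x,v-\bar u\rangle$ is affine in each variable and continuous in $x$. If the compact set $T(\bar u,\bar u)$ is convex, Kneser's minimax theorem [13] therefore gives

$$\max_{x\in T(\bar u,\bar u)}\inf_{v\in C}\langle x,v-\bar u\rangle=\inf_{v\in C}g(\bar u,v)\ge0.\qquad\square$$

We close the section with two examples. The first shows that singular points occur even in the plane.

**Example 3.1.** Consider (GVIP) with $X=Y=\mathbb R^2$ and $C=C_0=[0,1]^2$. Let $\psi(s,r)=(s-r)^2/(s^2+r^2)$, with $\psi(0,0)=1$, and put

$$T(a,u)=\{(u_1-a_1,\,-\psi(a_2,u_2))\}.$$

The map $T$ is continuous in each of $a$ and $u$. We have $g(u,v)=-v_2$ if $u_2=0$, and $g(u,v)=0$ otherwise. So (3.2) holds, and Theorem 3.1 applies with $K=L=C$.

Every point $u=(u_1,0)$ is singular. To see this, take $\delta\ne0$ with $u_1+\delta\in[0,1]$. Then:

- (R1) fails for $v=(u_1+\delta,0)$;
- (R2) fails for $y=(u_1,1)$ and $v=(u_1+\delta,1-\delta^2/2)$;
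- (R3) fails for $z=(u_1,1)$.

The solution set $\{u\in C:u_2>0\}$ is not closed. Under the hypotheses of [15, Theorem 3.1], the solution set is the closed set $\bigcap_{v\in C_0}\{u:m(u,v)\ge0\}$. Hence that theorem does not apply, whatever segment-dense set is chosen.

**Example 3.2.** Radial density cannot be replaced by topological density; compare [14]. Let $X=\ell^2$ with the norm topology and $Y=\ell^2$ with the weak topology. Let $C$ be the unit ball and $C_0$ the unit sphere, which is dense in $C$. Take a norm continuous retraction $r:C\to C_0$, and consider (GVIP) with $T(a,u)=\{r(a)\}$.

For $v\in C_0$ we have $m(u,v)=\langle v,v-u\rangle\ge0$, so (3.1) holds. Conditions (ii)–(iv) hold with $K=L=C$. However, $u\ne-r(u)$ for every $u\in C$, and therefore $g(u,-r(u))=-1-\langle r(u),u\rangle<0$.

## 4. Necessity of the geometric conditions

In this section $Y$ is locally convex. Fix a Hamel basis $(b_i)_{i\in I}$ of $Y$, and let $\Sigma$ be the family of finite subsets of $I$. For $\sigma\in\Sigma$, put $Y_\sigma=\operatorname{span}\{b_i:i\in\sigma\}$. For $a\in Y$, let $\sigma(a)$ be the set of indices of the nonzero coordinates of $a$.

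Separately continuous maps with a prescribed diagonal of the first Baire class are constructed in [11]. We need a version with weaker continuity in one variable and an essentially arbitrary choice of diagonal values.

**Lemma 4.1.** *For every family $(x_\sigma)_{\sigma\in\Sigma}$ in $X$ there is a map $T:Y\times Y\to X$ such that $T(a,a)=x_{\sigma(a)}$, each $T(a,\cdot)$ is continuous, and each $T(\cdot,u)$ is continuous on finite-dimensional subspaces.*

**Proof.** For $\sigma\ne\emptyset$, let $\partial_\sigma=\bigcup_{\tau\subsetneq\sigma}Y_\tau$. Choose a continuous seminorm $p_\sigma$ on $Y$ that is a norm on $Y_\sigma$. For $a\in Y_\sigma$, let $d_\sigma(a)$ be the $p_\sigma$-distance from $a$ to $\partial_\sigma$. The formula

$$r_\sigma\Big(\sum_{i\in\sigma}a_ib_i\Big)=\sum_{i\in\sigma}\operatorname{sgn}(a_i)\Big(|a_i|-\min_{j\in\sigma}|a_j|\Big)b_i$$

defines a continuous retraction of $Y_\sigma$ onto $\partial_\sigma$. For $a\in Y_\sigma\setminus\partial_\sigma$ and $u\in Y$, put

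$$\rho_\sigma(a,u)=\max\{0,\ 1-p_\sigma(u-a)/d_\sigma(a)\},$$

and put $\rho_\sigma(a,u)=0$ for $a\in\partial_\sigma$.

The function $\rho_\sigma(\cdot,u)$ is continuous on $Y_\sigma$. This is clear off $\partial_\sigma$. If $a_0\in\partial_\sigma$, then for $a\in Y_\sigma$ near $a_0$,

$$d_\sigma(a)\le p_\sigma(a-a_0)\le p_\sigma(u-a).$$

The second inequality is an equality if $p_\sigma(u-a_0)=0$, and follows from continuity otherwise. So $\rho_\sigma(\cdot,u)$ vanishes near $a_0$.

Define $T(a,\cdot)$ by induction on the size of $\sigma(a)$. Set $T(0,u)=x_\emptyset$. If $\sigma(a)=\sigma\ne\emptyset$, set

$$T(a,u)=\rho_\sigma(a,u)\,x_\sigma+(1-\rho_\sigma(a,u))\,T(r_\sigma(a),u).\tag{4.1}$$

Then $T(a,a)=x_\sigma$, and $T(a,\cdot)$ is continuous by induction.

Formula (4.1) also holds, trivially, for $a\in\partial_\sigma$. Suppose that $T(\cdot,u)$ is continuous on each $Y_\tau$ with $\tau\subsetneq\sigma$. Then it is continuous on their finite union $\partial_\sigma$, since these subspaces are closed. By (4.1), it is continuous on $Y_\sigma$. Every finite-dimensional subspace lies in some $Y_\sigma$, so induction finishes the proof. $\square$

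The next lemma rests on Mokobodzki's approximation of usc convex functions by continuous ones (see [1]). We include a proof.

**Lemma 4.2.** *Let $C$ be compact and let $Z\ne C$ be a closed extremal subset of $C$. Then there is a continuous convex function $\varphi:C\to[-1,0]$ that vanishes on $Z$ and is not identically zero.*

**Proof.** Let $\alpha\le\beta$ be bounded functions on $C$, with $\alpha$ usc and convex and $\beta$ lsc. We first show that for each $\varepsilon>0$ there is a continuous convex function $k$ with $\alpha-\varepsilon\le k\le\beta$.

Choose $s_0$ with $|\alpha|,|\beta|\le s_0$, and let $E=C\times[-s_0,s_0]$. Put

$$A=\{(z,s)\in E:s\ge\beta(z)\},\qquad U=\{(z,s)\in E:s>\alpha(z)-\varepsilon\}.$$

The set $A$ is compact, and $U$ is a convex, relatively open set containing $A$. By local convexity, $A$ is covered by finitely many compact convex subsets of $U$. The convex hull $B$ of their union is compact, and $A\subseteq B\subseteq U$.

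For $z\in C$, separate $(z,\alpha(z)-\varepsilon)$ strictly from $B$. Since $(z,\beta(z))\in B$, the separating hyperplane is the graph of a continuous affine function $\ell_z$, with $\ell_z\le\beta$ on $C$ and $\ell_z(z)>\alpha(z)-\varepsilon$. As $\alpha$ is usc, $\ell_z>\alpha-\varepsilon$ near $z$. By compactness, the maximum of finitely many $\ell_z$ is the required $k$.

Now choose $z_0\in C\setminus Z$, and put $\alpha=\mathbf 1_Z-1$ and $\beta=-\mathbf 1_{\{z_0\}}$. The function $\alpha$ is usc and convex because $Z$ is closed and extremal. Let $k_0=-1$. Given a continuous convex $k_n$ with $\alpha-2^{-n}\le k_n\le\beta$, apply the first part to

$$\max\{\alpha,k_n\}\le\min\{\beta,k_n+2^{-n}\},\qquad\varepsilon=2^{-n-1}.$$

This gives a continuous convex $k_{n+1}$ with $\alpha-2^{-n-1}\le k_{n+1}\le\beta$ and $|k_{n+1}-k_n|\le2^{-n}$. The uniform limit $\varphi$ satisfies $\alpha\le\varphi\le\beta$, as required. $\square$

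Call a pair $(C_0,T)$ *admissible* if $C_0$ is radially dense in $C$, and $T$ has nonempty compact values and satisfies (i) and (ii) of Theorem 3.1.

**Theorem 4.1.** *Let $C$ be a nonempty compact convex subset of a Hausdorff locally convex space $Y$.*

(a) *The set $C$ has a deep point if and only if (SIVIP) has a solution for every space $X$, every continuous $f:X\times C\times C\to\mathbb R$ that is convex in its second argument and satisfies $f(x,u,u)=0$, and every admissible pair.*

(b) *Let $X=Y^*$ carry the topology of uniform convergence on compact sets. The set $C$ has a non-support point if and only if (GVIP) has a solution for every admissible pair.*

*In both cases, if there is no such point, an unsolvable problem exists with $C_0=C$ and $T$ single-valued.*

**Proof.** Sufficiency follows from Theorem 3.1(B) and (C), with $K=L=C$. In (b), the function $\langle x,v-u\rangle$ is continuous on $X\times C\times C$, so (F) holds.

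For necessity, put $C_\sigma=C\cap Y_\sigma$. Whenever this finite-dimensional convex set is nonempty, choose a point $c_\sigma$ in its relative interior. Every extremal subset of $C$ that contains $c_\sigma$ contains $C_\sigma$.

(a) Suppose that $C$ has no deep point. Then each nonempty $C_\sigma$ lies in a proper closed extremal subset of $C$. Lemma 4.2 gives a continuous convex function $\varphi_\sigma:C\to[-1,0]$ that vanishes on $C_\sigma$ and is not identically zero. Put $\varphi_\sigma=0$ if $C_\sigma=\emptyset$. Let $X=\ell^1(\Sigma)$ and

$$f(x,v,u)=\sum_{\sigma\in\Sigma}|x(\sigma)|\,\big(\varphi_\sigma(v)-\varphi_\sigma(u)\big).$$

This function is $1$-Lipschitz in $x$, uniformly in $(v,u)$, and for fixed $x$ the series converges uniformly. So $f$ is continuous. It is also convex in $v$ and vanishes when $v=u$.

Apply Lemma 4.1 to the unit vectors of $\ell^1(\Sigma)$, and restrict $T$ to $C\times C$. Then (ii) holds with $C_0=C$. Since $u\in C_{\sigma(u)}$,

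$$g(u,v)=\varphi_{\sigma(u)}(v)\le0\qquad(u,v\in C).$$

Thus (3.2) holds. For each $u$ the inequality is strict for some $v$, so there is no solution.

(b) Suppose that $C$ has no non-support point. For each nonempty $C_\sigma$, choose $x_\sigma\in Y^*$ that is nonconstant on $C$ and attains its maximum over $C$ at $c_\sigma$. The set of maximizers is extremal, so it contains $C_\sigma$. Put $x_\sigma=0$ if $C_\sigma=\emptyset$. The map $T$ given by Lemma 4.1 satisfies (ii) with $C_0=C$, and

$$g(u,v)=\langle x_{\sigma(u)},v-u\rangle\le0\qquad(u,v\in C).$$

Again (3.2) holds, and for each $u$ the inequality is strict for some $v$. $\square$

Convex sets without non-support points were studied by Rolewicz [18]. A standard example gives the following consequence.

**Corollary 4.1.** *Let $H$ be a real Hilbert space. Let $X$ be $H$ with the norm topology and $Y$ be $H$ with the weak topology. Then (GVIP) has a solution for every nonempty bounded closed convex set $C\subseteq H$ and every admissible pair if and only if $H$ is separable.*

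**Proof.** If $H$ is separable, apply Corollary 3.2(a) with $K=C$. Otherwise $H=\ell^2(\Gamma)$ with $\Gamma$ uncountable. Let

$$C=\{u\in\ell^2(\Gamma):u\ge0,\ \|u\|\le1\}.$$

Each $u\in C$ has a vanishing coordinate $\gamma$. The functional $v\mapsto-v_\gamma$ is nonconstant on $C$ and attains its maximum at $u$. So $C$ has no non-support point. Uniform convergence on weakly compact sets is norm convergence, and Theorem 4.1(b) gives an unsolvable problem. $\square$

**Remark 4.1.** Corollary 4.1 shows that condition (iv) cannot be deleted from Theorem 3.1, even for a single-valued operator on a weakly compact convex subset of a Hilbert space with $C_0=C$. We have not determined whether the alternative "$C_0=C$ or continuity on segments" can be removed from (B). It is not needed in case (A).
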